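# A Short Proof for Exact Bayesian Structure Learning on Super-Structures of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact Bayesian structure learning asks for a directed acyclic graph that maximizes a sum of local scores. Ordyniak and Szeider (UAI 2010) showed that time $O(\delta^{w+1}n)$ suffices if the super-structure has treewidth at most a constant $w$. Here $n$ is the number of nodes and $\delta$ bounds the number of potential parent sets of a node. Their algorithm maintains the reachability relations of partial networks along a nice tree decomposition.

*Results:* We give a simpler proof of this theorem, with the same time bound. Each node chooses a parent set and a real time stamp. This turns the problem into the unconstrained maximization of a sum, which we solve by repeatedly removing a leaf of an arbitrary tree decomposition. The proof needs no partial networks, reachability relations, or case distinction over kinds of tree nodes. For bounded $\delta$, the resulting dependence on $w$ is essentially optimal under the Exponential Time Hypothesis.

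*Keywords:* Bayesian structure learning, super-structure, treewidth, variable elimination, order types

## 1 Introduction

Finding a Bayesian network of highest score for given data is NP-hard (Chickering 1996). One way to make exact learning feasible is to confine the network to the edges of an undirected graph, the *super-structure* (Perrier, Imoto, & Miyano 2008). The main theorem of Ordyniak and Szeider (2010), Theorem 1 below, exploits the treewidth of this graph. It has two consequences:

(1) If the super-structure has bounded treewidth, an optimal network can be found in *polynomial time*.

(2) If its maximum degree is bounded as well, *linear time* suffices.

The difficulty lies in acyclicity, which is a global condition. The original proof summarizes partial networks by records that store reachability within a bag. Separate lemmas update these records at join, introduce, and forget nodes, the first two by forming transitive closures and testing for cycles. The journal version (Ordyniak & Szeider 2013) supplies the detailed verification, partly in an appendix, and states the bound with exponent $2(w+1)$ in place of $w+1$. We know of no other proof of the theorem. Ganian and Korchemna (2021) use a dynamic program of the same kind for additive scores.

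In this paper we prove the theorem, with exponent $w+1$, by disposing of acyclicity *before* the tree decomposition is used. The proof rests on two observations.

- A digraph is acyclic exactly if its nodes can be given real time stamps that increase along every arc. Violations can therefore be penalized edge by edge (Lemma 1).
- A function that depends on its real arguments only through their relative order keeps this property when some arguments are maximized out (Lemma 2).

By the second observation, ordinary variable elimination runs with small tables even though the domain is infinite. The only external result we use is Bodlaender's algorithm for finding a tree decomposition, which the original proof also needs.

Our tables range over $2^{O(w\log w)}$ orderings of a bag, whereas a bag carries $2^{\Theta(w^2)}$ transitive relations. A known lower bound shows that little more can be gained:

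(3) Under the Exponential Time Hypothesis, exact learning is impossible in time $2^{o(w\log w)}n^{O(1)}$, even with at most two potential parent sets per node.

The ingredients of the proof have precedents. Variable elimination is classical (Bertelè & Brioschi 1972; Dechter 1999). Order variables are common in constraint and integer programming models of structure learning (van Beek & Hoffmann 2015; Park & Klabjan 2017). Lemma 2 is the textbook quantifier elimination argument for dense linear orders, with a maximum in place of the existential quantifier. Having finitely many types also underlies algorithms for infinite-domain constraint satisfaction on instances of bounded treewidth (Bodirsky & Dalmau 2013; Dabrowski et al. 2021; for optimization see Fichte et al. 2026).

The closest earlier algorithms store orderings instead of reachability. Bonamy et al. (2018) do so for directed feedback sets. Friedman, Nachman, and Pe'er (1999) do so for structure learning, by gluing partial networks that respect a common order of a separator. They require each node to share one bag with all of its potential parents. Thus their result does not give Theorem 1, as even a star can force a bag of size $n$. Our contribution is a proof of the full theorem in which no networks have to be glued.

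## 2 Preliminaries

### 2.1 Basic Graph Theory

For a digraph $D$ we write $P_D(v)$ for the set of *parents* of $v$, that is, the tails of the arcs entering $v$. The *skeleton* of $D$ is obtained by forgetting the directions of the arcs. A *DAG* is a digraph without directed cycles. Every DAG has a *topological order*, in which each vertex comes after its parents.

### 2.2 Tree Decompositions

A *tree decomposition* $(T,\chi)$ of a graph $G$ consists of a tree $T$ and a *bag* $\chi(t)\subseteq V(G)$ for each tree node $t$, subject to two conditions:

1. Each vertex and each edge of $G$ is contained in some bag.
2. The tree nodes whose bags contain a given vertex form a connected subtree.

The *width* is $\max_t|\chi(t)|-1$, and the *treewidth* of $G$ is the least possible width. For constant $w$, given an $n$-vertex graph of treewidth at most $w$, one can compute a tree decomposition of width at most $w$ with $O(n)$ tree nodes in time $O(n)$ (Bodlaender 1996).

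We always root $T$ at an additional tree node with an empty bag. The *top bag* of a vertex is the bag nearest to the root that contains it. One traversal of $T$ finds all top bags.

Every edge $\{u,v\}$ lies in the top bag of $u$ or of $v$. Indeed, both top bags are on the path from the root to a bag containing the edge, so by condition 2 the lower one contains both vertices. In particular, $G$ has at most $wn$ edges.

## 3 Bayesian Structure Learning

We use the setting of Ordyniak and Szeider (2010). Let $V$ be a set of $n$ *nodes*. A *local score function* $f$ gives a real number $f(v,P)\ge 0$ for each $v\in V$ and $P\subseteq V\setminus\{v\}$. The input lists the triples $(v,P,f(v,P))$ with $f(v,P)>0$. A DAG $D$ on $V$ has the *score*

$$f(D)=\sum_{v\in V}f(v,P_D(v)).$$

EXACT BAYESIAN STRUCTURE LEARNING
*Instance:* A node set $V$, a local score function $f$ on $V$, and a threshold $s>0$.
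*Question:* Does some DAG on $V$ have score at least $s$?

The *potential parent sets* of $v$ are the members of

$$\mathcal P_f(v)=\{P: f(v,P)>0\}\cup\{\emptyset\},$$

and their elements are the *potential parents* of $v$. We put $\delta_f=\max_v|\mathcal P_f(v)|$. The *super-structure* $S_f$ is the undirected graph on $V$ that joins each node to its potential parents.

Running times refer to a random access machine on which scores are added and compared at unit cost.

## 4 An Algorithm for Exact Bayesian Structure Learning

Throughout this section $w$ is a constant.

**Theorem 1** (Ordyniak & Szeider 2010). *If $S_f$ has treewidth at most $w$, then a DAG of maximum score can be computed in time $O(\delta_f^{w+1}\cdot n)$.*

**Corollary 1.** *On super-structures of bounded treewidth,* EXACT BAYESIAN STRUCTURE LEARNING *is solvable in polynomial time. If the maximum degree is also bounded, it is solvable in linear time.*

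*Proof.* The number $\delta_f$ exceeds the number of input triples by at most one. If $S_f$ has maximum degree $d$, then $\delta_f\le 2^d$. □

A *labeling* $x$ of a set $X\subseteq V$ gives each $v\in X$ a parent set $P_x(v)\in\mathcal P_f(v)$ and a *time stamp* $\tau_x(v)\in\mathbb R$. All choices are independent: stamps may coincide, and $P_x(v)$ need not be a subset of $X$. We write $x|_Y$ for the restriction of $x$ to $Y\subseteq X$.

Whenever $u$ is a potential parent of $v$, we define the penalty

$$c_{uv}(x)=\begin{cases}-\infty&\text{if }u\in P_x(v)\text{ and }\tau_x(u)\ge\tau_x(v),\\ 0&\text{otherwise.}\end{cases}$$

For a labeling $x$ of $V$, let $D_x$ be the digraph in which each node $v$ has parent set $P_x(v)$, and let

$$F(x)=\sum_{v}f(v,P_x(v))+\sum_{(u,v)}c_{uv}(x).$$

Each summand involves only a node or an edge of $S_f$. All functions that we maximize take finitely many values, so their maxima exist.

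**Lemma 1** (time stamps). *If $x$ maximizes $F$, then $D_x$ is a DAG of maximum score.*

*Proof.* Let $D$ be any DAG on $V$. Define a labeling $z$ by stamping each node with its position in a topological order of $D$. Put $P_z(v)=P_D(v)$ if $f(v,P_D(v))>0$, and $P_z(v)=\emptyset$ otherwise. No penalty arises and no local score decreases, so $F(x)\ge F(z)\ge f(D)$.

In particular $F(x)$ is finite, so the stamps of $x$ strictly increase along every arc of $D_x$. Hence $D_x$ is a DAG, and $f(D_x)=F(x)\ge f(D)$. □

Acyclicity plays no further role. It remains to maximize $F$.

The *type* $[x]$ of a labeling $x$ is the labeling obtained by keeping the parent sets and replacing the $i$-th smallest of the distinct stamps by $i$. For example, the stamps $(2.5,\,-1,\,2.5,\,7)$ become $(2,1,2,3)$. A set of at most $w+1$ nodes has at most

$$M=\big((w+1)\,\delta_f\big)^{w+1}=O(\delta_f^{w+1})$$

types. Passing to the type preserves all comparisons between stamps, and so

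$$\big[\,[x]|_Y\big]=[\,x|_Y]. \tag{$*$}$$

A *table* on $X$ is a function $g$ from the labelings of $X$ to $\mathbb R\cup\{-\infty\}$ such that $g(x)=g([x])$ for all $x$. We store it as an array indexed by types, encoding each parent set by its position in the list $\mathcal P_f(v)$. Each summand of $F$ is a table. By $(*)$, a table on a subset of $X$ can be read as a table on $X$. A sum of tables on $X$ is again a table. The next lemma shows that maximization also preserves tables.

**Lemma 2** (elimination). *Let $g$ be a table on $X$, where $|X|\le w+1$, and let $Y\subseteq X$. In time $O(M)$ we can compute a table $g'$ on $Y$ and a map $\mu$ from types on $Y$ to types on $X$ such that, for every labeling $y$ of $Y$,*

$$g'(y)=\max\{\,g(x): x|_Y=y\,\},$$

*and the maximum is attained by some $x$ of type $\mu([y])$.*

*Proof.* For each type $\rho$ on $Y$, let $\mu(\rho)$ maximize $g$ among the types $\sigma$ on $X$ with $[\sigma|_Y]=\rho$. Such types exist, since by $(*)$ the type of any extension of $\rho$ is one. Put $g'(y)=g(\mu([y]))$. One pass through the types on $X$ computes $\mu$ and $g'$.

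Fix $y$ and let $\sigma=\mu([y])$. If $x|_Y=y$, then by $(*)$ the type $[x]$ was a candidate for $\mu([y])$. Thus $g(x)=g([x])\le g(\sigma)=g'(y)$.

Conversely, $\sigma|_Y$ and $y$ have the same type. So they have the same parent sets, and their stamps are in the same relative order, ties included. Piecewise linear interpolation therefore gives a strictly increasing function $\varphi:\mathbb R\to\mathbb R$ with $\varphi(\tau_\sigma(v))=\tau_y(v)$ for all $v\in Y$. Applying $\varphi$ to all stamps of $\sigma$ yields an extension of $y$ that has type $\sigma$, and hence value $g'(y)$. □

*Proof of Theorem 1.* Compute a rooted tree decomposition $(T,\chi)$ of $S_f$ as in Section 2.2. Assign each summand of $F$ to one bag that contains its node or edge. Let $g_t$ be the sum of the summands assigned to $t$. Then $g_t$ is a table on $\chi(t)$, and $F=\sum_t g_t$.

We solve the following task, for arbitrary tables $g_t$ on the bags, by recursion on $T$:

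> Compute the types $\sigma_t=[x|_{\chi(t)}]$, for all tree nodes $t$, of some labeling $x$ of $U=\bigcup_t\chi(t)$ that maximizes $H=\sum_t g_t$.

This suffices. Types retain the parent sets, so for $H=F$ they determine $D_x$, which is optimal by Lemma 1.

If $T$ consists of the root alone, then $U=\emptyset$ and there is nothing to do. Otherwise take a leaf $t$ with parent $p$, and apply Lemma 2 to $g_t$ and $Y=\chi(t)\cap\chi(p)$. Add the resulting table $g'$ to $g_p$ and delete $t$. Let $U'$ be the union of the remaining bags and $H'$ the sum of their tables.

Condition 2 of a tree decomposition, which survives the deletion of leaves, gives $U'\cap\chi(t)=Y$. Hence extending a labeling $x'$ from $U'$ to $U$ is the same as extending $x'|_Y$ to $\chi(t)$, and among the summands of $H$ only $g_t$ depends on the extension. By Lemma 2,

$$H'(x')=\max\{\,H(x):x|_{U'}=x'\,\},$$

and the maximum is attained by an extension whose type on $\chi(t)$ is $\mu([x'|_Y])$. If $x'$ maximizes $H'$, this extension maximizes $H$. We therefore solve the smaller task and complete its answer by $\sigma_t=\mu([\sigma_p|_Y])$. This is correct because $[\sigma_p|_Y]=[x'|_Y]$ by $(*)$.

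It remains to bound the time. For each node $v$, of degree $d_v$ in $S_f$, read its parent sets and record in a bit matrix which potential parent belongs to which set. This takes time $O(\delta_f(1+d_v))$. As $S_f$ has at most $wn$ edges, we obtain $S_f$ and all these matrices in time $O(\delta_f n)$. Each of the $O(n)$ summands of $F$ can now be evaluated in constant time, and can be assigned to a top bag in constant time (Section 2.2). So the initial tables cost $O(Mn)$. The recursion deletes the $O(n)$ tree nodes in post-order, at cost $O(M)$ each. The total is $O(Mn)=O(\delta_f^{w+1}n)$. □

The algorithm handles only types, so real stamps occur only in its analysis. There, however, their density matters. Eliminating $b$ from $a<b<c$ leaves $a<c$ over the reals. Over the integers it leaves $c-a\ge 2$, which the order of $a$ and $c$ does not determine. Plain variable elimination with stamps in $\{1,\dots,n\}$ would use tables of size up to $(\delta_f n)^{w+1}$ and would not give linear time.

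## 5 A Hardness Result

We now let the treewidth $w$ of $S_f$ vary. Each operation on a type takes time polynomial in the bag size. A tree decomposition of width at most $2w+1$ can be found in time $2^{O(w)}n$ (Korhonen 2021). On such a decomposition, our algorithm takes total time $2^{O(w\log w)}n$ when $\delta_f$ is bounded.

The exponent has the right order under the *Exponential Time Hypothesis* (ETH), which asserts that for some $c>0$ there is no $O(2^{cm})$ algorithm for $m$-variable 3SAT (Impagliazzo, Paturi, & Zane 2001). Like the NP-hardness proof of Chickering (1996), the argument is a reduction from a feedback set problem.

**Theorem 2.** *Unless ETH fails,* EXACT BAYESIAN STRUCTURE LEARNING *cannot be decided in time $2^{o(w\log w)}n^{O(1)}$, even if $\delta_f\le2$.*

*Proof.* Let $G$ be an $n$-vertex digraph whose skeleton has treewidth $w$, and let $k$ be the least size of a vertex set $Z$ such that $G-Z$ is acyclic. Unless ETH fails, $k$ cannot be computed in time $2^{o(w\log w)}n^{O(1)}$ (Bonamy et al. 2018, Theorem 2). We may assume that $G$ has no loops, as a vertex with a loop belongs to every such $Z$.

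Put $f(v,P_G(v))=1$ for each vertex $v$, and let all other local scores be $0$. Then $\delta_f\le2$ and $S_f$ is the skeleton of $G$. If $G-Z$ is acyclic, deleting from $G$ all arcs with head in $Z$ gives a DAG of score at least $n-|Z|$. Conversely, let $D$ be a DAG. The $f(D)$ vertices with $P_D(v)=P_G(v)$ induce in $G$ a subgraph of $D$, which is acyclic. So the maximum score is $n-k$, and trying the thresholds $s=1,\dots,n$ determines $k$. □

## 6 Conclusion

We have proved the theorem of Ordyniak and Szeider from a reformulation with real time stamps and a single elimination rule. The elimination uses only that each summand is a table on a subset of a bag. It therefore applies unchanged if one adds, for example, a reward for each edge of the super-structure that depends on the parent sets and the relative order of its two ends. Theorem 2 settles the order of the exponent in $w$ for bounded $\delta_f$, assuming ETH. It does not address how far the exponent $w+1$ of $\delta_f$ can be lowered.
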